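# Inference Delivery Networks with Minimal Headroom: A Sharp Budget Threshold for (1−1/e)-Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—An inference delivery network (IDN) places machine learning models on compute nodes, subject to one resource budget per node. The INFIDA policy of Si Salem et al. has $O(\sqrt T)$ $(1-1/e)$-regret against an adversary, but it may exceed a budget by a whole model and thus use almost twice the available resource. We determine how much excess this guarantee really needs. Let
$$\beta^*=\frac1{e-1}-\ln\frac e{e-1}\approx0.1233 .$$
For every $\beta>\beta^*$, we give a polynomial-time policy that communicates only along request paths, has $O(\sqrt T)$ $(1-1/e)$-regret, and never uses more than $1+\beta$ times a budget. For $\beta<\beta^*$, no such policy exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When no excess is allowed, our policy attains ratio $0.5838$, and ratio $0.5994$ is impossible under the same assumption.

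## I. Introduction

Serving machine learning (ML) predictions near their users reduces latency, but an edge server can hold only a few models. Inference delivery networks [1] address this by coordinating model placement along the paths from users to the cloud. The main theorem of [1] shows that the distributed policy INFIDA earns a $1-1/e$ fraction of the gain of the best static allocation, up to an additive $O(\sqrt T)$ over $T$ time slots.

The static benchmark obeys every budget, whereas INFIDA obeys the budgets only in expectation. Its rounding step can overshoot by one model per node [1, Sec. IV-C]. For example, a node with budget $b$ and two models of size $b/(1+\epsilon)$ stores both with probability $\epsilon$. If the resource is GPU memory, the operator may therefore have to provision nearly twice what the benchmark uses.

In this paper, we find the least overshoot that preserves the guarantee. Our contributions are the following:

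1. We propose RankFit, a policy that keeps the exact ratio $1-1/e$ and the $\sqrt T$ rate while lowering the worst-case overshoot from 100% to any constant above $\beta^*\approx12.33\%$. Its overshoot also never exceeds one model (Secs. IV and V).
2. We prove that $\beta^*$ is the exact threshold for polynomial-time policies, distributed or not (Sec. V).
3. For every smaller overshoot, including zero, we determine the best ratio to within $0.016$ (Sec. V).

## II. Related Work

The ratio $1-1/e$ is classical for cache networks with equal-size items [2], [3]. Under matroid constraints, it is attainable online for sums of budget-additive functions [4], and up to an arbitrarily small loss for all monotone submodular functions [5]. Bandit feedback suffices under a cardinality constraint [6]. These results do not cover unequal sizes. Streeter and Golovin [7] allow unequal sizes under a single budget that holds in expectation, and Mhaisen et al. [8] allow them in a single cache with linear gains. The work closest to ours is [1], whose model, feedback, and benchmark we retain.

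Offline, $1-1/e$ is attainable for one knapsack [9] and, up to $\epsilon$, for a fixed number of knapsacks [10]. Fairstein et al. [11] allow arbitrarily many knapsacks, provided that the objective depends only on which items are packed. In an IDN it also depends on where they are packed. This is a case of submodular generalized assignment, for which [11] conjectures a $(1-1/e)$-approximation. Our reduction rules this out unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Smaller constant ratios are known for coverage with group budgets [12], [13], and Pasteris et al. [14] obtain $(1-1/e)/4$ for service placement with strict capacities.

Several of our tools are borrowed. Enumerating large items while treating small ones fractionally is standard, as is evicting a low-value part of a solution to make room (see [11]). We use the dependent rounding of [16], as [1] does, and the multilinear and Poisson-clock arguments of [17]. The reduction builds on Feige's coverage construction [15] and indexes nodes by biased subsets of labels, as in [18]. The new ingredients are the rounding rule of Sec. IV-C and the composition that shows its overshoot to be optimal.

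## III. Inference System Design

### A. Compute Nodes and Models

The network has nodes $\mathcal V$ and a model catalog $\mathcal M$. Node $v$ has budget $b^v$. Repository models are permanently deployed, and we subtract their sizes from the budgets. An *item* is any other node–model pair $i=(v,m)$ whose size satisfies $0<s_i\le b^v$. Let $\mathcal N^v$ be the set of items of node $v$. We ignore nodes without items and define
$$s^v_{\max}=\max_{i\in\mathcal N^v}s_i,\qquad k_v=\min\Big\{|\mathcal M|,\ b^v/\min_{i\in\mathcal N^v}s_i\Big\}.$$

An allocation is a set $S$ of items. We write $S^v=S\cap\mathcal N^v$ and $s(S)=\sum_{i\in S}s_i$. The allocation has *overshoot* $\beta$ if $s(S^v)\le(1+\beta)b^v$ for all $v$, and it is *feasible* if this holds with $\beta=0$. A policy has overshoot $\beta$ if all its allocations do, for every outcome of its randomness.

### B. Inference Requests and Allocation Gain

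In slot $t$, the policy commits to an allocation $S_t$. Then $r^t_\rho$ requests of each type $\rho$ arrive, where a type consists of a task and a path to a repository. Each suitable node–model pair on the path has an integer available capacity for $\rho$. An adversary chooses the requests and capacities, and they are known at the end of the slot.

Requests go to the cheapest deployed models that have capacity left, and the repository can serve them all. Let $\gamma^1_\rho\le\gamma^2_\rho\le\cdots$ be the serving costs of the pairs on the path. Let $Z^k_{t,\rho}(S)$ be the minimum of $r^t_\rho$ and the total available capacity of the deployed pairs among the first $k$. By [1, Lemma III.1], the cost saved relative to using only the repositories is
$$G_t(S)=\sum_\rho\sum_k(\gamma_\rho^{k+1}-\gamma_\rho^k)\big(Z^k_{t,\rho}(S)-Z^k_{t,\rho}(\emptyset)\big).$$
Thus $G_t$ is a nonnegative combination of *terms*
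$$f(S)=\min\Big\{r,\sum_{i\in S}l_i\Big\},\qquad r,l_i\in\mathbb Z_{\ge0},\tag{1}$$
each involving only the nodes of one path.

Let $R$ be the number of request types, $L_{\max}$ the largest model capacity, and $\Delta_C$ the largest saving on one request. Every item satisfies $G_t(\{i\})\le\Gamma\triangleq RL_{\max}\Delta_C$. Our analysis uses only this bound and the form (1).

## IV. RankFit Algorithm

### A. Algorithm Overview

Set $q=1/(e-1)$, so that $\beta^*=q-\ln(1+q)$. The inputs are the permitted overshoot $\beta\ge0$ and, when $\beta\le\beta^*$, an accuracy $\epsilon\in(0,1)$. We omit the superscript $v$ when the node is clear.

A node describes its allocation by a *head* $H$ of at most $K$ items and a *tail* of small items. The tail is drawn from a set $\mathcal N_H$ disjoint from $H$ and uses the leftover budget $b_H=b-s(H)$. The parameters are as follows.

- **Case $\beta>0$.** Let $\delta=\beta-\beta^*$ if $\beta>\beta^*$, and $\delta=\min\{\beta,\epsilon\}$ otherwise. Set $\beta_0=\beta-\delta$, $\eta=0$, and $K=\lfloor1/\delta\rfloor$. The heads are the feasible sets whose items are all larger than $\delta b$, and $\mathcal N_H=\{i:s_i\le\min\{\delta b,b_H\}\}$.
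- **Case $\beta=0$.** Let $n=\lceil3/\epsilon\rceil$. Set $\beta_0=0$, $\eta=1/n$, and $K=n+\lceil4n^2\ln n\rceil$. The heads are the feasible sets of at most $K$ items, and $\mathcal N_H=\{i\notin H:s_i\le\eta^2b_H\}$.

There is one exception. A node with $s_{\max}\le\beta b$ is *light*: its only head is $\emptyset$, and $\mathcal N_\emptyset$ contains all its items. In all cases $0\le\beta_0\le\beta^*$, and we put
$$\lambda=1-\beta^*+\beta_0\le1 .$$

The state of a node is a probability vector $p$ on its heads and, for each head, a fractional tail
$$y_H\in\mathcal Y_H=\{y\in[0,1]^{\mathcal N_H}:\langle s,y\rangle\le b_H\}.$$

> **Algorithm 1: RankFit at one node.** For $t=1,\dots,T$:
> 1. Sample the local allocation from the state (Sec. IV-C), independently of the other nodes.
> 2. At the end of the slot, obtain a price $\pi_H$ and a price vector $\sigma_H$ for each head (Sec. IV-B).
> 3. Update $p$ by entropic mirror ascent with gains $J_H=\pi_H+\langle\sigma_H,y_H\rangle$.
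> 4. Update each $y_H$ by entropic mirror ascent with gain vector $\sigma_H$.

Appendices A and C give the initial states and step sizes. As in [1], we ignore numerical precision when evaluating elementary functions and solving convex programs.

### B. Price Computation

Fix a term $f$ of $G_t$. A *selection* assigns to some nodes $v$ of its path a head $H_v$ and a set $D_v\subseteq\mathcal N_{H_v}$, with no constraint on the size of $D_v$. We solve the following linear program in nonnegative variables:
$$\begin{aligned}
\min\quad&\pi_0+\sum_{v,H}p^v_H\big(\pi^v_H+\langle\sigma^v_H,y^v_H\rangle\big)\\
\text{s.t.}\quad&f\Big(\bigcup_v(H_v\cup D_v)\Big)\le\pi_0+\sum_v\Big(\pi^v_{H_v}+\sum_{i\in D_v}\sigma^v_{H_v,i}\Big)\quad\text{for every selection.}
\end{aligned}\tag{2}$$

We then trim the solution in two steps. First, each $\sigma^v_{H,i}$ is capped at $f(\{i\})$. Second, the pair $(\pi^v_H,\sigma^v_H)$ is replaced by $\big(\sum_{i\in H}f(\{i\}),\,(f(\{i\}))_{i\in\mathcal N_H}\big)$ whenever this lowers $\pi^v_H+\langle\sigma^v_H,y^v_H\rangle$.

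One control message collects the states and capacities along the path, and a second returns the prices. Each node adds the prices it receives, weighted by the coefficients of the terms in $G_t$.

### C. State Rounding

We use DepRound [16]. Given a vector $x$ with entries in $[0,1]$, it repeatedly picks two fractional coordinates $i,j$. It takes a mean-zero random step along $e_i/s_i-e_j/s_j$ that makes at least one of them integral. A last fractional coordinate is rounded by a biased coin, preserving its mean.

A light node stores $\mathrm{DepRound}(y_\emptyset)$. The other nodes use two densities on $[0,1]$:
$$a(u)=\min\Big\{1,\frac1{u+q}\Big\},\qquad c(u)=\frac{\beta_0}{\beta^*}\big(1-a(u)\big).$$
They satisfy
$$a+c\le1,\qquad\int_0^1a=1-\beta^*,\qquad\int_0^1c=\beta_0.\tag{3}$$

Sort the heads by nondecreasing leftover budget. In this order, cut $[0,1]$ into consecutive intervals $I_H$ with $\int_{I_H}(a+c)=\lambda p_H$. For a *rank* $u\in I_H$, write $H(u)=H$, $b(u)=b_H$, and $y(u)=y_H$, padded with zeros. The function $b(u)$ is nondecreasing. Define
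$$\varphi(w,u)=\begin{cases}1&\text{if }b(u)\le b(w),\\ b(w)/b(u)&\text{if }\eta\, b(u)\le b(w)<b(u),\\0&\text{otherwise,}\end{cases}$$
$$\kappa(w)=1-\int_0^1a(u)\min\Big\{1,\frac{b(u)}{b(w)}\Big\}du,$$
with $\kappa(w)=0$ if $b(w)=0$. By (3), $\kappa\ge0$.

The node draws $w$ uniformly from $[0,1]$ and computes
$$\xi(w)=\kappa(w)\,y(w)+\int_0^1\big(c(u)+a(u)\varphi(w,u)\big)\,y(u)\,du.\tag{4}$$
It stores $H(w)\cup\mathrm{DepRound}(x)$, where $x_i=(1-\eta)(1-e^{-\xi_i(w)})$. All the integrals are finite sums over heads.

In words, the chosen head is accompanied by a portion of every tail, scaled down for tails designed for more room. The head's own tail fills the rest of the leftover budget, and the overshoot pays for the part with density $c$.

## V. Theoretical Guarantees

As in [1], the $\psi$-regret of a policy is
$$\sup\Big\{\psi\max_{S\text{ feasible}}\sum_{t=1}^TG_t(S)-\mathbb E\sum_{t=1}^TG_t(S_t)\Big\},$$
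where the supremum ranges over all admissible sequences of requests and capacities.

**Theorem V.1.** *Let*
$$\psi=\begin{cases}1-1/e&\text{if }\beta>\beta^*,\\ 1-e^{-(1-\beta^*+\beta)}-\epsilon&\text{if }0\le\beta\le\beta^*.\end{cases}$$
*RankFit always satisfies $s(S^v_t)\le b^v+\min\{\beta b^v,s^v_{\max}\}$. Its $\psi$-regret is at most $A\sqrt T$, where*
$$A=(1+\sqrt K)\,\Gamma\sqrt{2\ln(|\mathcal M|+1)}\,\sum_{v}k_v .$$
*For fixed $\beta$ and $\epsilon$, its time per slot is polynomial in the size of the instance and the number of requests.*

*Proof (sketch).* The prices in (2) give a linear upper bound on the gain, so mirror ascent makes the total value of these programs competitive with the benchmark. By duality, each value is the expected gain of a correlated random selection. An independent Poisson$(\lambda)$ number of samples from each node's marginal retains a $1-e^{-\lambda}$ fraction of that gain. Such samples can have unbounded size, but Appendix B shows that rule (4) matches their value within the permitted overshoot. Appendix C gives the full proof. ∎

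With unit sizes and $k$ models per node, $A$ is of order $\Gamma|\mathcal V|k\sqrt{\ln|\mathcal M|}$ for fixed $\beta>\beta^*$. The constant in [1] is of order $\Gamma|\mathcal V|\sqrt{k|\mathcal M|\ln(|\mathcal M|/k)}$. A logarithmic dependence on the catalog was already known for matroids [4].

For the converse, call a policy *efficient with ratio $\psi$* if two conditions hold. Its time per slot is polynomial in the instance size, the number of requests, and $T$. Its $\psi$-regret is at most a polynomial in the instance size times $T^{1-\Omega(1)}$.

**Theorem V.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Suppose that a policy has overshoot $\beta\in[0,1)$ and is efficient with ratio $\psi$. Then:*

1. *$\psi\le1-1/e$.*
2. *If $\beta<\beta^*$, then*
$$\psi\le\bar\psi(\beta)\triangleq1-\frac1e\cdot\frac{2-q}{1-q+e^{\beta-\beta^*}}<1-\frac1e .$$
3. *If the policy also satisfies $\mathbb E\,s(S^v_t)\le b^v$ for all $v$ and $t$, then $\psi<1-1/e$.*

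*This holds even for line networks with one task, equal budgets, and two model sizes.*

The proof is in Appendix D. Part 1 is essentially Feige's bound [15]. Part 3 shows that lowering INFIDA's peak load by a constant factor at ratio $1-1/e$ requires giving up its constraint on the mean load, as RankFit does.

An example explains the constant. Suppose a node holds one model that fills its budget with probability $1-z$, and only tiny models otherwise. The tiny models then get $\beta$ or $1+\beta$ budgets. If $\tau$ budgets of tiny models miss a request with probability $e^{-\tau}$, the node misses it with probability $e^{-\beta}(1-(1-1/e)z)$. Poisson sampling would miss it with probability $e^{-z}$. Matching this for all $z$ requires
$$\beta\ge\max_{0\le z\le1}\big\{z+\ln(1-(1-1/e)z)\big\}=\beta^* .$$

The two theorems give the following values, rounded outward.

| Overshoot $\beta$ | Ratio attained | Upper bound |
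|---|---|---|
| $0$ | $0.5838$ | $0.5994$ |
| $0.05$ | $0.6041$ | $0.6129$ |
| $0.10$ | $0.6234$ | $0.6261$ |
| $\beta^*<\beta<1$ | $1-1/e$ | $1-1/e$ |

**Proposition V.3 (offline solution).** *Let $G$ be a nonnegative combination of terms (1), with $r$ written in unary. For $\beta,\psi$ as in Theorem V.1 and any fixed $\epsilon'>0$, a randomized polynomial-time algorithm finds an allocation with overshoot $\beta$ and expected gain at least $\psi-\epsilon'$ times the feasible optimum. For $\beta<\beta^*$, attaining a constant ratio above $\bar\psi(\beta)$ is NP-hard, even for weighted coverage functions.*

The proof is in Appendix E. In particular, the service placement problem of [14] has a randomized $0.5838$-approximation with strict capacities.

## VI. Conclusions

We showed that the overshoot needed for $(1-1/e)$-regret in an IDN has the sharp threshold $\beta^*\approx0.1233$. The exact ratio below the threshold remains open, and at $\beta=\beta^*$ we obtain $1-1/e-\epsilon$.

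RankFit keeps up to $(|\mathcal M|+1)^K$ heads per node, so its state and messages are larger than those of INFIDA. We have $K=2$ at $\beta=1/2$, but $K$ is large near the threshold and at $\beta=0$. We have not evaluated the policy experimentally.

## Appendix A. Supporting Lemmas

A *valuation* is a monotone submodular function $g$ with $g(\emptyset)=0$. The terms (1) and their nonnegative combinations are valuations. We write $g(X\mid Y)=g(X\cup Y)-g(Y)$. This marginal is nonnegative, subadditive in $X$, and nonincreasing in $Y$. We use three standard facts.

**Mirror ascent** [19, Sec. 4.2]. Consider a compact convex subset of the probability simplex in $\mathbb R^d$ that contains a positive vector, and linear gains with coefficients in $[0,L]$. Entropic mirror ascent, started at the point of maximum entropy with step $L^{-1}\sqrt{2\ln d/T}$, has regret at most $L\sqrt{2T\ln d}$.

**Poisson processes.** For a Poisson process $\Pi$ of finite intensity $\nu$ and a nonnegative function $F$, the Mecke formula [20, Theorem 4.1] states that
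$$\mathbb E\sum_{x\in\Pi}F(x,\Pi)=\int\mathbb E\,F(x,\Pi+\delta_x)\,\nu(dx).$$
If the points of $\Pi$ are sets of items and $X$ is their union, direct differentiation gives
$$\frac{\partial\,\mathbb E\,g(X)}{\partial\nu(D)}=\mathbb E\,g(D\mid X).\tag{5}$$

**Multilinear extension** [17]. Let $\hat g(x)$ be the expectation of a submodular function $g$ when items are included independently with probabilities $x_i$. Its pure second derivatives vanish and its mixed ones are nonpositive. Hence $\hat g$ is concave along nonnegative directions and convex along the directions used by DepRound. The pair steps of DepRound also preserve $\langle s,x\rangle$. Therefore $X=\mathrm{DepRound}(x)$ satisfies
$$\mathbb E\,g(X)\ge\hat g(x),\qquad s(X)\le\langle s,x\rangle+\max\{s_i:x_i>0\},\tag{6}$$
where an empty maximum is zero.

**Lemma A.1.** *Let $X^v,Y^v\subseteq\mathcal N^v$, $v\in\mathcal V$, be independent random sets, and let $\zeta\ge0$. Suppose that $\mathbb E\,g(Y^v)\ge(1-\zeta)\mathbb E\,g(X^v)$ for every $v$ and every valuation $g$ on $\mathcal N^v$. Then every valuation $f$ satisfies $\mathbb E f(\bigcup_vY^v)\ge(1-\zeta)\mathbb E f(\bigcup_vX^v)$.*

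*Proof.* Order the nodes and replace $X^v$ by $Y^v$ one node at a time. Apply the hypothesis conditionally to $g=f(\,\cdot\mid Y^{<v}\cup X^{>v})$. The expected loss at node $v$ is at most
$$\zeta\,\mathbb E f(X^v\mid Y^{<v}\cup X^{>v})\le\zeta\,\mathbb E f(X^v\mid X^{>v}).$$
The right-hand sides sum to $\zeta\,\mathbb E f(\bigcup_vX^v)$. ∎

Call a feasible allocation *representable* if at each node it has the form $H\cup D$, with $H$ a head and $D\subseteq\mathcal N_H$.

**Lemma A.2.** *For every valuation $f$ and feasible allocation $O$, some representable allocation $O'$ satisfies $f(O')\ge(1-\eta)f(O)$.*

*Proof.* If $\beta>0$, then $O$ itself is representable. Let $\beta=0$ and fix a node. If $|O^v|\le K$, take $H=O^v$. Otherwise, list its sizes as $s_1\ge s_2\ge\cdots$ and put $\Sigma_j=\sum_{i>j}s_i$. If $s_{j+1}\le\eta^2\Sigma_j$ for some $0\le j\le K$, the first $j$ items form a suitable head, because their leftover budget is at least $\Sigma_j$.

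In the remaining case, $\Sigma_{j+1}<(1-\eta^2)\Sigma_j$ for all $j\le K$, and $\Sigma_n<n^2s_{n+1}\le n^2s_n$. By the choice of $K$,
$$s_{K+1}\le\Sigma_K\le(1-n^{-2})^{K-n}n^2s_n\le\eta^2s_n .$$
Delete a uniformly random item among the first $n$, and let $H$ consist of the other items among the first $K$. Then $b_H\ge s_n$, so all later items belong to $\mathcal N_H$. Any valuation $g$ loses in expectation
$$\frac1n\sum_{i\le n}g(\{i\}\mid O^v\setminus\{i\})\le\eta\,g(O^v).$$
Do this independently at all nodes, apply Lemma A.1, and choose the best outcome. ∎

## Appendix B. Analysis of the Rounding

Throughout this appendix, $S$ is the set stored by one fixed node.

**Lemma B.1 (load).** *We always have $s(S)\le b+\min\{\beta b,s_{\max}\}$.*

*Proof.* For a light node, this follows from (6). For any other node, the minimum equals $\beta b$. Since $\langle s,y(u)\rangle\le b(u)$, Eqs. (3) and (4) give
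$$\langle s,\xi(w)\rangle\le\kappa(w)b(w)+\int_0^1a(u)\min\{b(u),b(w)\}\,du+\beta_0b=b(w)+\beta_0b .$$
Also $x\le(1-\eta)\xi(w)$ and $s(H(w))+b(w)=b$.

If $\beta>0$, tail items have size at most $\delta b$, so (6) gives $s(S)\le b+\beta_0b+\delta b=(1+\beta)b$.

If $\beta=0$, only ranks with $b(u)\le b(w)/\eta$ contribute to (4). Their tail items have size at most $\eta\,b(w)$. Thus (6) bounds the rounded tail by $(1-\eta)b(w)+\eta\,b(w)=b(w)$. ∎

The next inequality is the reason for the choice of $a$.

**Lemma B.2.** *For every rank $u$ with $b(u)>0$,*
$$\frac{1-e^{-\kappa(u)}}{a(u)}+\int_0^u\varphi(w,u)e^{-\kappa(w)}\,dw\ \ge\ u-\eta .$$

*Proof.* Define
$$B(w)=\int_0^wa(z)b(z)\,dz,\qquad h(w)=(1+q)\exp\Big(-\int_w^1a\Big).$$
Integration shows that $h(w)=w+q$ for $w\ge1-q$, and $h(w)=e^{w+q-1}$ for $w\le1-q$. Hence
$$w+q\le h(w)\le1/a(w).\tag{7}$$
Suppose $b(w)>0$. Since $b(\cdot)$ is nondecreasing, $\kappa(w)=1-\int_w^1a-B(w)/b(w)$. Using $(1+q)/e=q$, we obtain
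$$e^{-\kappa(w)}=q\,e^{B(w)/b(w)}/h(w).\tag{8}$$
By (7), (8), and $\kappa(u)\ge0$, the first summand in the lemma is at least
$$h(u)\big(1-e^{-\kappa(u)}\big)=h(u)-q\,e^{B(u)/b(u)}.$$

For $w<u$ we have $\varphi(w,u)\ge b(w)/b(u)-\eta$. If also $b(w)>0$, then (7) and (8) give $e^{-\kappa(w)}\ge q\,a(w)e^{B(w)/b(u)}$. The integral in the lemma is therefore at least
$$q\int_0^u\frac{a(w)b(w)}{b(u)}\,e^{B(w)/b(u)}\,dw-\eta=q\big(e^{B(u)/b(u)}-1\big)-\eta .$$
The two bounds add up to $h(u)-q-\eta\ge u-\eta$. ∎

**Lemma B.3 (comparison with Poisson sampling).** *For each head $H$, let $\mathcal D_H$ be any distribution on subsets of $\mathcal N_H$ whose marginals are at most $y_H$. Let $P$ be the union of a Poisson$(\lambda)$ number of independent sets $H\cup D$, where $H\sim p$ and $D\sim\mathcal D_H$. Then every valuation $g$ satisfies*
$$\mathbb E\,g(S)\ge(1-\eta)^2\,\mathbb E\,g(P).$$

*Proof.* Assume first that the node is not light.

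*Step 1: an upper bound for $P$.* Take independent Poisson processes on $[0,1]$ with densities $a$ and $c$. Mark each point $u$ with an independent tail drawn from $\mathcal D_{H(u)}$. By the definition of the intervals $I_H$, the union of all marks and of the heads of all points has the law of $P$.

Let $Q_u$ be the union of all marks of the $c$-process and of the marks of the $a$-process in $[0,u)$. Let $D_u\sim\mathcal D_{H(u)}$ be a further independent tail, and define
$$d(u)=\mathbb E\,g(D_u\mid Q_u),\qquad\tilde d(u)=\mathbb E\,g(H(u)\mid Q_1\cup D_u).$$
Adding the marks of the $a$-process in increasing order and applying the Mecke formula gives
$$\mathbb E\,g(Q_w)=\mathbb E\,g(Q_0)+\int_0^wa(u)d(u)\,du .$$
Next, $g(P)-g(Q_1)$ is at most the sum of $g(H(u)\mid Q_1)$ over the points of both processes. The set $Q_1$ contains each point's own mark, so by the Mecke formula this sum has expectation $\int(a+c)\tilde d$. Since $a+c\le1$,
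$$\mathbb E\,g(P)\le\mathbb E\,g(Q_0)+\int_0^1a(u)d(u)\,du+\int_0^1\tilde d(u)\,du.\tag{9}$$

*Step 2: a single head.* For fixed $w$, build a set $Z_w$ in three stages, using independent coins:

1. Start with $Q_w$.
2. Add $D_w$ with probability $1-e^{-\kappa(w)}$.
3. Visit the points $u>w$ of the $a$-process in increasing order, and add each mark with probability $\varphi(w,u)$.

If $D_w$ is not added, the set built before a point $u>w$ is contained in $Q_u$. The marginal value of the mark of $u$ is then at least its marginal value given $Q_u$. If $D_w$ is added, we bound the later marginals below by zero. Finally, $Z_w\subseteq Q_1\cup D_w$, so $\mathbb E\,g(H(w)\mid Z_w)\ge\tilde d(w)$. The Mecke formula now yields
$$\begin{aligned}\mathbb E\,g(H(w)\cup Z_w)\ge{}&\mathbb E\,g(Q_0)+\tilde d(w)+\int_0^wa(u)d(u)\,du+\big(1-e^{-\kappa(w)}\big)d(w)\\&+e^{-\kappa(w)}\int_w^1\varphi(w,u)a(u)d(u)\,du .\end{aligned}$$

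Integrate over $w\in[0,1]$. If $b(u)=0$, then $\mathcal N_{H(u)}$ is empty and $d(u)=0$. Otherwise, the coefficient of $a(u)d(u)$ is $1-u$ plus the left-hand side of Lemma B.2, so it is at least $1-\eta$. Comparing with (9),
$$\int_0^1\mathbb E\,g(H(w)\cup Z_w)\,dw\ge(1-\eta)\,\mathbb E\,g(P).\tag{10}$$

*Step 3: splitting tails into items.* Fix $w$ and let $g_w(X)=g(H(w)\cup X)$. Replacing the optional tail $D_w$ by a Poisson$(\kappa(w))$ number of independent copies can only increase $\mathbb E\,g_w(Z_w)$. The resulting set is the union of a Poisson process of tails, whose intensity we call $\nu$. Since $\varphi(w,u)=1$ for $u<w$, Eq. (4) gives $\sum_{D\ni i}\nu(D)\le\xi_i(w)$ for every item $i$.

For $\tau\in[0,1]$, let $X_\tau$ be the union of a Poisson process whose intensity is $\tau\nu$ plus $(1-\tau)\xi_i(w)$ on each singleton $\{i\}$. By (5) and subadditivity,
$$\frac d{d\tau}\mathbb E\,g_w(X_\tau)=\mathbb E\Big[\sum_D\nu(D)g_w(D\mid X_\tau)-\sum_i\xi_i(w)g_w(\{i\}\mid X_\tau)\Big]\le0 .$$
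Therefore $\mathbb E\,g_w(Z_w)\le\mathbb E\,g_w(X_0)=\hat g_w(1-e^{-\xi(w)})$.

The function $\hat g_w$ is concave along rays and nonnegative at the origin. With (6), this gives
$$\mathbb E[g(S)\mid w]\ge\hat g_w(x)\ge(1-\eta)\,\hat g_w(1-e^{-\xi(w)})\ge(1-\eta)\,\mathbb E\,g_w(Z_w).$$
Combining this with (10) proves the claim.

For a light node, apply the interpolation of Step 3 with $\nu=\lambda\mathcal D_\emptyset$ and $\xi=y_\emptyset$. It gives $\mathbb E\,g(P)\le\hat g(1-e^{-y_\emptyset})\le\hat g(y_\emptyset)\le\mathbb E\,g(S)$. ∎

## Appendix C. Proof of Theorem V.1

**Lemma C.1.** *Program (2) can be solved in time polynomial in $r$ and the number of its variables. The trimmed solution is feasible and optimal. After summing over the terms of $G_t$, the prices satisfy $0\le\sigma^v_{H,i}\le\Gamma$ and $0\le J^v_H\le\Gamma k_v$.*

*Proof.* To separate the constraints, it suffices to find, for each $j\in\{0,\dots,r\}$, the cheapest selection on which $f$ equals $j$. A dynamic program does this by processing the nodes in order and keeping the accumulated capacity, truncated at $r$. At each node, it either skips the node or chooses a head and then includes or excludes each of that head's tail items. Polynomial-time separation implies polynomial-time optimization [21].

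Now take any selection. Remove the items whose prices were capped and the nodes whose selected head had its prices replaced. The original constraint applies to what remains. Putting an item $i$ back increases $f$ by at most $f(\{i\})$, and the new prices charge exactly this amount. Trimming thus preserves feasibility, and it does not increase the objective.

After summing over terms, $\sigma^v_{H,i}\le G_t(\{i\})\le\Gamma$ and $J^v_H\le\Gamma(|H|+\|y^v_H\|_1)\le\Gamma k_v$. ∎

Let $U_t=\pi_{t,0}+\sum_{v,H}p^v_{t,H}J^v_{t,H}$ be the weighted sum of the optimal values of (2) over the terms of $G_t$.

**Lemma C.2.** $\mathbb E\,G_t(S_t)\ge(1-\eta)^2(1-e^{-\lambda})\,U_t$.

*Proof.* Fix a term $f$, and let $U$ be the value of (2). Linear programming duality gives a random selection of expected value $U$ such that
$$\Pr(H_v=H)\le p^v_H,\qquad\Pr(H_v=H,\ i\in D_v)\le p^v_Hy^v_{H,i}.$$
Whenever a node of the path is skipped, give it an empty tail and a random head, chosen so that the first inequalities become equalities. This does not decrease $f$. Put $X^v=H_v\cup D_v$ and $X=\bigcup_vX^v$. Then $\mathbb E f(X)\ge U$, and the law of $D_v$ given $H_v=H$ has marginals at most $y^v_H$.

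Independently at each node, take a Poisson$(\tau)$ number of independent copies of $X^v$. Let $P(\tau)$ be the union of all these copies, taken independently of $X$. By (5),
$$\frac d{d\tau}\mathbb E f(P(\tau))=\sum_v\mathbb E f(X^v\mid P(\tau))\ge\mathbb E f(X\mid P(\tau))\ge U-\mathbb E f(P(\tau)).$$
Hence $\mathbb E f(P(\lambda))\ge(1-e^{-\lambda})U$. Lemmas B.3 and A.1 give $\mathbb E f(S_t)\ge(1-\eta)^2\,\mathbb E f(P(\lambda))$.

The tail distributions in this argument depend on $f$, but the law of $S_t$ does not. We may therefore sum the resulting inequality over all terms. ∎

*Proof of Theorem V.1.* Lemma B.1 gives the load bound. Each node has at most $(|\mathcal M|+1)^K$ heads, so Lemma C.1 gives the running time.

Embed $\mathcal Y_H$ in a simplex by $y\mapsto(y/k_v,\,1-\|y\|_1/k_v)$, with gain vector $(k_v\sigma_H,0)$. Run mirror ascent on this image, and on the simplex of heads, with $L=\Gamma k_v$. Each tail learner has regret at most $\Gamma k_v\sqrt{2T\ln(|\mathcal M|+1)}$. The head learner has regret at most $\sqrt K$ times this quantity.

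Fix the adversary's sequence. All states and prices are then deterministic. Let $O'$ be a representable allocation with heads $H_v$ and tails $D_v$, so that $\mathbf 1_{D_v}\in\mathcal Y_{H_v}$. Put $A_0=A/(1+\sqrt K)$. Using in turn the constraints of (2), the tail regret, and the head regret,
$$\begin{aligned}\sum_tG_t(O')&\le\sum_t\Big[\pi_{t,0}+\sum_v\big(\pi^v_{t,H_v}+\langle\sigma^v_{t,H_v},\mathbf 1_{D_v}\rangle\big)\Big]\\&\le\sum_t\Big[\pi_{t,0}+\sum_vJ^v_{t,H_v}\Big]+A_0\sqrt T\\&\le\sum_tU_t+A\sqrt T .\end{aligned}$$
Choose $O'$ by applying Lemma A.2 to $\sum_tG_t$ and the best feasible allocation. Lemma C.2 then gives
$$\mathbb E\sum_tG_t(S_t)\ge(1-\eta)^3(1-e^{-\lambda})\max_{S\text{ feasible}}\sum_tG_t(S)-A\sqrt T .$$

If $\beta>\beta^*$, then $\eta=0$ and $\lambda=1$. If $0<\beta\le\beta^*$, then $\eta=0$ and $\lambda\ge1-\beta^*+\beta-\epsilon$. If $\beta=0$, then $3\eta\le\epsilon$ and $\lambda=1-\beta^*$. In each case $(1-\eta)^3(1-e^{-\lambda})\ge\psi$. ∎

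## Appendix D. Proof of Theorem V.2

The auxiliary notation of this appendix is independent of that in Sec. IV.

### A. A Covering Gadget

A Label Cover instance is a biregular bipartite graph with sides $W,U$, alphabets $\Sigma_W,\Sigma_U$, and a map $\pi_{wu}:\Sigma_W\to\Sigma_U$ on each edge. A labeling $\ell$ satisfies the edge $(w,u)$ if $\pi_{wu}(\ell(w))=\ell(u)$. For every $\epsilon_0>0$, there are constant-size alphabets for which it is NP-hard to distinguish the following cases [22], [23], [15]:

- YES: some labeling satisfies all edges.
- NO: no labeling satisfies more than an $\epsilon_0$ fraction of the edges.

Let $n=|W|$ and fix an integer $k\ge2$. A random *point* $(u,w_1,\dots,w_k,\chi)$ consists of a uniform $u\in U$, independent uniform neighbors $w_1,\dots,w_k$ of $u$, and a uniform map $\chi:\Sigma_U\to[k]$. For $X\subseteq\Sigma_U$, a pair $(w,j)\in W\times\Sigma_W$ *covers the point outside $X$* if, for some $i$,
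$$w_i=w,\qquad\pi_{wu}(j)\notin X,\qquad\chi(\pi_{wu}(j))=i .$$
When $X=\emptyset$, we simply say that the pair covers the point.

**Lemma D.1.** *Fix $p\in[0,1)$ and $\delta>0$. For large enough $k$ and then small enough $\epsilon_0$, the following hold.*

(a) *In a YES instance with satisfying labeling $\ell$, the $n$ pairs $(w,\ell(w))$ cover outside $X$ every point with $\ell(u)\notin X$.*

(b) *In a NO instance, for every $\tau\ge0$, any $\tau n$ pairs leave a random point uncovered with probability at least $e^{-\tau}-\delta$.*

(c) *In a NO instance, choose at most one pair for each $w$. Let $\mu(u,X)$ be the probability, given $u$, that no chosen pair covers the point outside $X$. If $u$ is uniform and $X$ contains each label independently with probability $p$, then $\mathbb E\,(e^{p-1}-\mu(u,X))^+\le\delta$.*

*Proof.* For (a), take $i=\chi(\ell(u))$.

In a NO instance, let $L_w$ be the list of labels chosen for $w$. Say that two distinct positions $i,i'$ *clash* if $L_{w_i}$ and $L_{w_{i'}}$ both have size at most $k^2$ and their projections to $u$ intersect. Label each $w$ by a uniform element of its list. Label each $u$ by projecting an independent uniform element of the list of a uniform neighbor. Use arbitrary labels for empty lists. This satisfies a uniform edge with probability at least $k^{-4}$ times the probability that two given positions clash. Hence some clash occurs with probability at most $k^6\epsilon_0$.

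For (b), let $Y=\sum_i|L_{w_i}|$. By biregularity, $\mathbb EY=k\tau$. If $Y\le k^2$ and there is no clash, the projected lists are disjoint. The point is then uncovered with probability at least $(1-1/k)^Y$ over $\chi$. If $Y>k^2$, then $(1-1/k)^Y\le e^{-k}$. By Jensen's inequality, the point is therefore uncovered with probability at least
$$(1-1/k)^{k\tau}-e^{-k}-k^6\epsilon_0 .$$
As $k\to\infty$, the first term converges to $e^{-\tau}$ uniformly in $\tau\ge0$.

For (c), we may assume that every list has exactly one label, since adding pairs can only lower $\mu$. Without a clash, the $k$ projected labels are distinct. The probability over $\chi$ of not being covered outside $X$ is then $(1-1/k)^Z$, where $Z$ counts the projected labels outside $X$ and has law $\mathrm{Bin}(k,1-p)$. By convexity of the positive part,
$$\mathbb E\,(e^{p-1}-\mu)^+\le k^6\epsilon_0+\mathbb E\,\big|e^{p-1}-(1-1/k)^Z\big| .$$
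The last expectation tends to zero by the law of large numbers. ∎

### B. The Network

Fix rational numbers $p=p_1/p_2\in[0,1)$ and $\theta\in[0,1]$. Create one *helper* node for each $w\in W$. Create $n$ *center* nodes for each pair $(u,x)\in U\times[p_2]^{\Sigma_U}$, and associate with them the set $X=\{j:x_j\le p_1\}$. A uniform center has $(u,X)$ distributed as in Lemma D.1(c). If $N$ is the number of centers, then $n_0=(1-p)N/n$ is a positive integer.

Every budget equals $n$. The catalog has a *small* model $(w,j)$ of size $1$ for each pair $(w,j)$. It also has a *large* model $(d,w,j)$ of size $n$ for each pair and each $d\in[n_0]$. All models serve the same task, with equal accuracy and delay and with capacity one.

Arrange the nodes in a line ending at a repository, which permanently holds one large model. The last edge has latency one and the others have latency zero. In each slot, one request enters at the first node. The adversary declares some items *available* by giving them available capacity one, and gives all other items capacity zero. The gain is one if an available item is deployed, and zero otherwise.

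Consider the following random slot.

- With probability $\theta$, choose a uniform center $v$, with data $(u,X)$. Draw a random point $z$ and, independently, a random point $z'$ conditioned on its first coordinate being $u$. Small model $(w,j)$ is available at $v$ if $(w,j)$ covers $z$. Large model $(1,w,j)$ is available at helper $w$ if $(w,j)$ covers $z'$ outside $X$.
- With probability $1-\theta$, choose a uniform $d\in[n_0]$ and a random point $z$. Large model $(d,w,j)$ is available at every center if $(w,j)$ covers $z$.

Let $F(S)$ be the expected gain of $S$ in this slot. It is a weighted coverage function that can be constructed in polynomial time. For an allocation $S$, let $h$ be the fraction of centers that hold a large model, and let $\tau_vn$ be the number of small models at center $v$.

**Lemma D.2.** *In a YES instance, some feasible allocation gains one in every possible slot. In a NO instance, every allocation with overshoot $\beta<1$ satisfies*
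$$1-F(S)\ge\theta\,e^{p-1}\operatorname{avg}_ve^{-\tau_v}+(1-\theta)\,e^{-h/(1-p)}-2\delta,\tag{11}$$
*where the average is over the centers.*

*Proof.* Given a satisfying labeling $\ell$, let helper $w$ store $(1,w,\ell(w))$. Let each center with $\ell(u)\in X$ store the $n$ small models $(w,\ell(w))$. Exactly $(1-p)N=n_0n$ centers remain, and they store the models $(d,w,\ell(w))$, one each. By Lemma D.1(a), a slot of the first kind is served by its center if $\ell(u)\in X$, and by a helper otherwise. A slot of the second kind is served by a center holding a large model.

Now consider a NO instance. Since $\beta<1$, each node holds at most one large model. In a slot of the first kind, the center and the helpers fail independently given $v$. Let $\mu_v\in[0,1]$ be the failure probability of the center. By Lemma D.1(c) and then (b), the overall failure probability is
$$\operatorname{avg}_v\mu_v\,\mu(u,X)\ge e^{p-1}\operatorname{avg}_v\mu_v-\delta\ge e^{p-1}\operatorname{avg}_ve^{-\tau_v}-2\delta .$$

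For the second kind, the centers hold on average $hN/n_0=hn/(1-p)$ large models per index $d$. Lemma D.1(b) and Jensen's inequality give a failure probability of at least $e^{-h/(1-p)}-\delta$. ∎

### C. Completing the Proof

Run an efficient policy with ratio $\psi$ on $T$ independent random slots. Since $S_t$ is independent of slot $t$, its expected gain in that slot is $\mathbb EF(S_t)$. In a YES instance, a polynomially large $T$ makes the expected average gain at least $\psi-\delta$.

Suppose that $\mathbb EF(S_t)\le\psi'+2\delta$ for all $t$ in NO instances, where $\psi'<\psi$ does not depend on $\delta$. For small $\delta$, a constant number of runs then distinguishes the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. It remains to bound the right-hand side of (11) from below. We omit its term $-2\delta$.

*Part 1.* Take $p=\theta=0$. The bound is $e^{-h}\ge1/e$.

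*Part 2.* A center has $\tau_v\le\beta$ if it holds a large model, and $\tau_v\le1+\beta$ otherwise. Hence
$$\operatorname{avg}_ve^{-\tau_v}\ge e^{-\beta}\Big(h+\frac{1-h}e\Big)=e^{-\beta}\Big(1-\frac1e\Big)(q+h).$$
The resulting bound is continuous in $(p,\theta)$, uniformly in $h\in[0,1]$. We may therefore evaluate it at real parameters and then approximate these by rationals. Take
$$p=q,\qquad\Lambda=e^{\beta^*-\beta},\qquad\theta=\frac1{1+(1-q)\Lambda}.$$
Then $1-\theta=\theta\Lambda(1-q)$ and $e^q(1-1/e)=e^{\beta^*}$. Using $e^{-x}\ge(2-x)/e$, the bound is at least
$$\frac{\theta\Lambda}e(q+h)+\frac{\theta\Lambda(1-q)}e\Big(2-\frac h{1-q}\Big)=\frac{\theta\Lambda(2-q)}e=1-\bar\psi(\beta).$$
This exceeds $1/e$ exactly when $\beta<\beta^*$.

*Part 3.* Take a rational $p\in(\beta,1)$ and $\theta=1/(2-p)$. The function $\tau\mapsto e^{-\tau}-e^{-p}(1+p-\tau)$ is nonnegative. On $[0,\beta]$ it is at least its value $\zeta>0$ at $\tau=\beta$. Therefore
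$$\operatorname{avg}_ve^{-\tau_v}\ge e^{-p}\big(1+p-\operatorname{avg}_v\tau_v\big)+\zeta h .$$
The constraint on the mean load gives $\mathbb E[h+\operatorname{avg}_v\tau_v]\le1$. Put $\bar h=\mathbb Eh$. By Jensen's inequality, the expectation of the bound is at least
$$\Big[\frac\theta e(p+\bar h)+(1-\theta)e^{-\bar h/(1-p)}\Big]+\theta e^{p-1}\zeta\bar h .$$
The bracket is strictly convex in $\bar h$ and attains its minimum $1/e$ only at $\bar h=1-p$, where the last term is positive. The minimum of the whole expression over $[0,1]$ is thus a constant strictly larger than $1/e$. ∎

## Appendix E. Proof of Proposition V.3

Run RankFit with $G_t=G$ in every slot and with $\Gamma=\max_iG(\{i\})$. We may assume $\Gamma>0$. Single items are feasible, so $\Gamma$ is at most the optimum. Take $T=\lceil(A/(\Gamma\epsilon'))^2\rceil$, which is polynomial, and return the allocation of a uniformly random slot. By Theorem V.1, its expected gain is at least $\psi-\epsilon'$ times the optimum.

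For hardness, use the coverage function $F$ of Appendix D with the parameters of Part 2. Its feasible optimum is one in YES instances. In NO instances, every allocation with overshoot $\beta$ has value at most $\bar\psi(\beta)$ plus an arbitrarily small constant. ∎
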